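# Linear Convergence from an $\ell_1$ Penalty: The Oracle Complexity of Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prox-SDCA handles $\ell_1$ regularization by adding a small quadratic term, and only that term contributes to its convergence rate. We ask what the $\ell_1$ term is worth. For any convex loss that is $G$-Lipschitz in the Euclidean norm, the penalty $\sigma\|w\|_1$ allows accuracy $\epsilon$ with $O((G/\sigma)^2\log(1/\epsilon))$ subgradient evaluations. This holds in every dimension and is optimal in high dimension. We derive it from nearly matching upper and lower bounds for general separable regularizers.

## 1 Introduction

We study regularized loss minimization in the setting of Shalev-Shwartz and Zhang (2012). Given matrices $X_1,\dots,X_n\in\mathbb R^{d\times k}$, convex losses $\phi_i:\mathbb R^k\to\mathbb R$ and a convex regularizer $r$, the task is to minimize
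$$
P(w)=f(w)+r(w),\qquad f(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w).
$$
The dual objective is
$$
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-r^*\Big(\frac1n\sum_{i=1}^nX_i\alpha_i\Big),
$$
and the duality gap $P(w)-D(\alpha)$ bounds the sub-optimality of $w$. We write $\|\cdot\|$ for the Euclidean norm and assume that $f$ is $G$-Lipschitz in it. In their notation, $r=\lambda g$ and $G=RL$.

The regularizer is known, while the loss is accessed through *passes*. A pass at $x$ evaluates each loss and one of its subgradients, and so returns $f(x)$ and an element of $\partial f(x)$. Let $\mathcal T_G(\epsilon)$ be the least number of passes with which a randomized algorithm finds an $\epsilon$-sub-optimal point with probability at least $2/3$, for every convex $G$-Lipschitz $f$ and every choice of subgradients. Every such $f$ has the form above, with $n=1$ and $X_1=I$.

The first application of Prox-SDCA is $\ell_1$ regularization when the instances have small $\ell_2$ norm. It uses $r(w)=\sigma\|w\|_1+\frac\lambda2\|w\|^2$ and takes $\tilde O(n+G^2/(\lambda\epsilon))$ single-example iterations, exactly as it would for $\sigma=0$. Yet its primal iterate comes from thresholding a vector of norm at most $G$ at level $\sigma$, so it never has more than $G^2/\sigma^2$ nonzero entries.

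Is the problem therefore as easy as one in dimension $G^2/\sigma^2$? This is not automatic, since every subgradient may point to new coordinates. More generally, which property of $r$ determines the number of passes?

We answer the first question affirmatively. For separable regularizers, the second is answered by the following quantity. Given $u\in\partial r(c)$, write
$$
\mathcal B_{c,u}(w)=r(w)-r(c)-u^\top(w-c).
$$

**Definition 1.** The *effective dimension* of $r$ at accuracy $\delta>0$ is
$$
m(\delta)=\sup\Big\{\sum_{j=1}^d\min\Big(1,\frac{G^2(w_j-c_j)^2}{\delta^2}\Big)\;:\;u\in\partial r(c),\ \|u\|\le G,\ \mathcal B_{c,u}(w)\le\delta\Big\}.
$$

The loss can cancel any slope $u$ of norm at most $G$. The effective dimension counts the directions in which the regularizer is then flat, up to $\delta$, over a distance $\delta/G$.

## 2 Main Results

We first describe what the algorithm records. Pass $t$ is made at a point $x_t$ and produces $-\alpha_i^{(t)}\in\partial\phi_i(X_i^\top x_t)$ for each $i$. Put
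$$
\xi_t=-\frac1n\sum_iX_i\alpha_i^{(t)},\qquad \ell_t(w)=f(x_t)+\xi_t^\top(w-x_t).
$$
The passes made so far give the lower model $\hat P=\max_t\ell_t+r\le P$. Let $c$ minimize $\hat P$, and let $\underline P=\hat P(c)$. By optimality of $c$, there is a probability vector $\theta$, supported on the pieces active at $c$, such that
$$
u:=-\sum_t\theta_t\xi_t\in\partial r(c).\tag{1}
$$

For an upper estimate we use the envelope
$$
\tilde r(x)=\min_w\big[r(w)+G\|w-x\|\big],\tag{2}
$$
which is convex, $G$-Lipschitz and at most $r$. Define
$$
\overline P=\min_t\big[f(x_t)+\tilde r(x_t)\big],\qquad Q=\{w:\hat P(w)\le\overline P\}.
$$
All these objects are updated after each pass. We write $Q_S$ for the projection of $Q$ on a set $S$ of coordinates.

The idea is to use the duality gap to locate the solution. The vector $u$ singles out a small set $S$ of coordinates, outside which $Q$ is thin. The other coordinates cannot be discarded, because they may matter at a finer accuracy. We give them a narrow Laplace prior, whose cost does not depend on how many there are. We then query the mean of the distribution and reweight it using the answer.

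> **Procedure Gap-Centroid**
>
> **Parameters:** $G$, $\Delta$, $\epsilon$.
>
> **Initialize:** make a pass at $0$ and set $\delta=\Delta$.
>
> **While** $\delta>\epsilon$, run the following *epoch*.
>
> 1. Set $M=\lfloor m(\delta)\rfloor+1$, $h=\delta/G$ and $\eta=h/48$. With the current $c$ and $u$, let
> $$S=\{j:\ \min_\pm\mathcal B_{c,u}(c\pm he_j)\le\delta/M\}.$$
> 2. Let $\rho$ be the product of the uniform density on $Q_S+[-\eta,\eta]^S$ and the densities $\frac1{2\eta}e^{-|x_j-c_j|/\eta}$, $j\notin S$. Set $\pi=\rho$.
> 3. Repeat $T=40000M$ times:
>    - Make a pass at the mean $x_t$ of $\pi$, and choose $a_t\in\xi_t+\partial\tilde r(x_t)$.
>    - Multiply $\pi$ by $e^{-H_t}$ and renormalize, where $H_t(x)=\big[1+\frac4\delta a_t^\top(x-x_t)\big]_+$.
> 4. If $\overline P-\underline P\le\delta/2$, halve $\delta$. Otherwise call the epoch *failed*.
>
> **Output:** $\bar\alpha=\sum_t\theta_t\alpha^{(t)}$, and a minimizer $\bar w$ in (2) at a point $x_t$ attaining $\overline P$.

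Both theorems use the following assumptions.

- The regularizer is separable: $r(w)=\sum_jr_j(w_j)$, where each $r_j:\mathbb R\to[0,\infty]$ is closed and convex with $r_j(0)=0$.
- The conjugate $r^*$ is finite everywhere, $\Delta\ge\max_{\|u\|\le2G}r^*(u)$, and $0<\epsilon<\Delta$.

Below, $C$ denotes an absolute constant that may change between statements. We have not optimized any constants.

**Theorem 1.** *Let $J=\lceil\log_2(\Delta/\epsilon)\rceil$ and*
$$
\Gamma(\epsilon)=\sum_{l=0}^{J-1}\big(1+m(2^{-l}\Delta)\big).
$$
*Procedure Gap-Centroid makes at most $C\,\Gamma(\epsilon)$ passes and returns a pair with $P(\bar w)-D(\bar\alpha)\le\epsilon$.*

If $r$ is $\lambda$-strongly convex, then $m(\delta)\le2G^2/(\lambda\delta)$, and the theorem gives the familiar bound $O(G^2/(\lambda\epsilon))$. If $m$ is bounded, it gives linear convergence. The next theorem shows that $m$ also forces a lower bound, for each regularizer separately.

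**Theorem 2.** *If $\delta\ge\epsilon$ and $m(\delta)\ge C$, then*
$$
\mathcal T_{3G}(\epsilon)\ge\frac1C\,m(\delta)\log\frac{2\delta}\epsilon .
$$

The $i$-th smallest accuracy appearing in $\Gamma(\epsilon)$ exceeds $2^{i-1}\epsilon$. By Theorem 2, its term is $O(1+\mathcal T_{3G}(\epsilon)/i)$. Summing over $i$ gives
$$
\frac1C\,\mathcal T_G(\epsilon)\ \le\ \Gamma(\epsilon)\ \le\ C\big(\mathcal T_{3G}(\epsilon)\log(2J)+J\big).
$$
Thus $\Gamma$ determines the complexity up to a factor of three in $G$, a doubly logarithmic factor and an additive logarithm. For the penalties in the next section, the bounds match up to constants.

These results count passes, not arithmetic. Finding the mean of a log-concave density costs far more than a Prox-SDCA update. We also do not determine the best dependence on $n$ for methods that query one example at a time.

## 3 Applications

We treat two families of penalties and then structured prediction.

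### 3.1 $\ell_1$ regularization with Euclidean-bounded features

Let $s=G^2/\sigma^2\ge1$. We consider two problems:

- **(a)** $r(w)=\sigma\|w\|_1+\frac\lambda2\|w\|^2$. Here put $N=G^2/(\lambda\epsilon)$.
- **(b)** $r(w)=\sigma\|w\|_1$, with the promise that some minimizer satisfies $\|w^*\|\le B$. Here put $N=G^2B^2/\epsilon^2$.

In both cases Prox-SDCA takes $\tilde O(n+N)$ iterations.

**Corollary 1.** *For either problem and $N\ge1$, an $\epsilon$-sub-optimal point can be found with*
$$
O\Big(s\log\Big(1+\frac Ns\Big)\Big)
$$
*passes. If $s,N\ge C$ and $d\ge s$, every randomized algorithm needs this many, up to a constant factor.*

*Proof.* Consider (a), and take $(c,u,w)$ as in Definition 1. At most $4s$ coordinates have $|u_j|>\sigma/2$. Every other coordinate has $c_j=0$ and contributes at least $\sigma|w_j|/2$ to $\mathcal B_{c,u}(w)$. Since $\min(1,t^2)\le|t|$, these other coordinates contribute at most $2G/\sigma\le2s$ to the sum in Definition 1. Hence
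$$
m(\delta)\le\min\{6s,\ 2G^2/(\lambda\delta)\}.
$$
We may take $\Delta=2G^2/\lambda$, which gives
$$
\Gamma(\epsilon)\le\sum_{l\ge0:\,2^l<2N}\big(1+\min\{6s,2^l\}\big)=O\big(s\log(1+N/s)\big).
$$
For (b), use the reduction of Shalev-Shwartz and Zhang: solve (a) with $\lambda=\epsilon/B^2$ to accuracy $\epsilon/2$. The added quadratic is at most $\epsilon/2$ at $w^*$.

For the lower bounds we use Lemma 4 of Section 4.2. Let $b=\lfloor\min\{s/4,2^{-32}N\}\rfloor$ and take
$$
c=0,\qquad u=\sigma\sum_{j\le b}e_j,\qquad \Lambda=\frac G2,\qquad a=\frac\epsilon G\sqrt{\frac Nb},\qquad K=\Big\lfloor\frac1{32}\log_2\frac Nb\Big\rfloor .
$$
Then $\|u\|+\Lambda\le G$ and $\Lambda a>4\cdot16^K\epsilon$. In case (a), $\mathcal B_{0,u}\le\lambda ba^2/2=\epsilon/2$ on the box $[0,a]^b$. In case (b), $\mathcal B_{0,u}$ vanishes on this box, and the box lies in the ball of radius $B$. The lemma gives the bound $bK/3-1=\Omega(s\log(1+N/s))$. ∎

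**Remark 1.** Suppose the subgradients of $f$ have $\ell_p$ norm at most $G$, where $1\le p\le2$. Both halves of the corollary then hold with $s=(G/\sigma)^p$. Indeed, the vector in (1) satisfies $\|u\|_p\le G$, so Definition 1 may be restricted to such $u$. In the lower bound, each returned subgradient differs from $-u$ in at most one coordinate, by at most $G/2$.

**Remark 2.** Shalev-Shwartz and Zhang also treat $\ell_\infty$-bounded instances with $\|w^*\|_1\le B$. There, no dimension-free linear rate exists. If $\sigma\le G/2$, the construction above has subgradients of $\ell_\infty$ norm at most $G$ for every $b$. Taking $a=B/b$ and $K=1$ forces $\Omega(GB/\epsilon)$ passes in high dimension.

#### Related Work

For arbitrary Lipschitz losses, the earlier dimension-free bounds that we know are polynomial in $1/\epsilon$. Dual averaging (Xiao, 2010), bundle methods (Teo et al., 2010) and Prox-SDCA all have bounds of order $N$, up to logarithms. Classical cutting-plane methods converge linearly, but use order $d\log(1/\epsilon)$ passes (Nemirovski and Yudin, 1983). Subgradient methods converge linearly under an error bound, at a rate that depends on the instance (Johnstone and Moulin, 2020).

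The closest recent result is due to Bullins et al. (2026). They obtain error $\tilde O(1/T)$ after $T$ queries for Euclidean-Lipschitz functions over the $\ell_1$ *ball*, which is nearly optimal. See also Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026). Corollary 1 shows that a fixed $\ell_1$ *penalty* allows an exponentially better dependence on the accuracy. The two results are consistent, because the multiplier of an $\ell_1$ constraint can be arbitrarily small.

Using dual information to identify small coordinates is the idea of safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015), and Lemma 1 is of this type. For scalar losses with explicit features, screening by column norms already reduces the dimension to $s$. That argument is unavailable for a general $f$, including the loss in Section 3.3.

### 3.2 $\ell_q$ regularization

Let $r(w)=\frac\lambda q\|w\|_q^q$ with $1<q\le2$, and let $p=q/(q-1)$.

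**Corollary 2.** *Put $N_q=(G^p\lambda^{1-p}/\epsilon)^{2/p}$. If $N_q\ge1$, then $\mathcal T_G(\epsilon)=O_q(N_q)$. If $N_q$ exceeds a constant depending on $q$ and $d\ge N_q$, then $\mathcal T_G(\epsilon)=\Theta_q(N_q)$.*

The optimal error after $T$ passes is therefore of order $T^{-q/(2(q-1))}$. The exponent is $1$ at $q=2$ and tends to infinity as $q\to1$.

*Proof.* Rescale $w$ and $P$ so that $G=\lambda=1$. We claim that for $\delta\le1$,
$$
\min\{d,\lfloor\delta^{-2/p}\rfloor\}\le m(\delta)\le\Big(1+\frac4{q-1}\Big)\delta^{-2/p}.
$$
Since $|u_j|=|c_j|^{q-1}$, at most $\delta^{-2/p}$ coordinates have $|c_j|>\delta^{1/q}$. On the others, clip $v_j=w_j-c_j$ to $[-\delta,\delta]$. This preserves the sum in Definition 1 and does not increase $\mathcal B_{c,u}$. On $[-2\delta^{1/q},2\delta^{1/q}]$, the function $r_j$ is $\frac{q-1}2\delta^{1-2/q}$-strongly convex. These coordinates therefore satisfy $\sum v_j^2/\delta^2\le\frac4{q-1}\delta^{-2/p}$, which proves the upper bound.

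For the lower bound, set $c_j=\delta^{1/q}$ and $w_j=c_j+\delta$ on $\min\{d,\lfloor\delta^{-2/p}\rfloor\}$ coordinates, and set the rest to zero. Then $\|u\|\le1$. Since $r_j''\le\delta^{1-2/q}$ on $[c_j,w_j]$, we also have $\mathcal B_{c,u}(w)\le\delta/2$.

Now apply Theorem 1 with $\Delta=2^p/p$, using $m(\delta)\le m(1)$ for $\delta>1$ (see (3) below). For the lower bound, apply Theorem 2 with $\delta=\epsilon$ and with $G/3$ in place of $G$. ∎

#### Related Work

On $\ell_q$-bounded sets this penalty is strongly convex in the $\ell_q$ norm, so the usual analysis gives error $O(1/T)$. Over the $\ell_q$ ball, Bullins et al. (2026) obtain $\tilde O(T^{-1/q})$. Corollary 2 has a larger exponent than both for every $q<2$.

### 3.3 Structured prediction

Let $\psi$ be a feature map with $\|\psi(x,y)\|\le R$, and consider the structured hinge loss
$$
f(w)=\frac1n\sum_{i=1}^n\max_y\big[\operatorname{cost}(y,y_i)+w^\top\psi(x_i,y)-w^\top\psi(x_i,y_i)\big].
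$$
Assume that costs lie in $[0,1]$ and vanish at the correct label. Then $G=2R$, and a pass consists of $n$ loss-augmented inference calls. With the penalty $\sigma\|w\|_1$ we may take $B=1/\sigma$, because $f\ge0$ and $f(0)\le1$. Corollary 1 gives the following.

**Corollary 3.** *For $\sigma\le2R$ and $\epsilon\le1/2$, the $\ell_1$-regularized structured SVM can be solved to accuracy $\epsilon$ with*
$$
O\Big(n\,\frac{R^2}{\sigma^2}\log\frac1\epsilon\Big)
$$
*inference calls, regardless of the numbers of features and labels.*

#### Related Work

Under the same assumptions, Prox-SDCA uses $\tilde O(n+R^2/(\sigma^2\epsilon^2))$ inference calls. Corollary 3 is smaller once $\epsilon^2\log(1/\epsilon)\ll1/n$. For quadratic regularization, the block-coordinate Frank–Wolfe method of Lacoste-Julien et al. (2013) has the same rate as Prox-SDCA. Smoothing and acceleration improve the power of $\epsilon$ (Shalev-Shwartz and Zhang, 2016), but require a stronger oracle than maximization over labels.

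## 4 Proofs

The upper bound combines a lower model, as in level methods (Lemaréchal et al., 1995), with the center-of-gravity method. Replacing hard cuts by density updates appears in Paes Leme et al. (2022), and exponential weights with a Laplace prior are studied by Dalalyan et al. (2018). The sum in Definition 1 has the form of the ideal projection risk in Donoho et al. (1990).

We use one external result, Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007): *under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.*

We begin with some elementary facts. For $0<\tau\le1$,
$$
m(\delta)\le m(\tau\delta)\le\tau^{-2}m(\delta).\tag{3}
$$
The first inequality follows by replacing $w$ with $c+\tau(w-c)$ in Definition 1. The second follows by keeping $w$ fixed.

Since $r^*$ is finite, $r$ grows faster than any linear function. Hence $c$ exists and $Q$ is compact and convex. The Lipschitz property gives $P(\bar w)\le\overline P$, so $\underline P\le\overline P$ and $c\in Q$. Both $Q$ and the gap $\overline P-\underline P$ can only shrink as passes are added.

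By the Fenchel–Young equality, (1) and convexity of $\phi_i^*$,
$$
\underline P=\sum_t\theta_t\ell_t(c)+r(c)=-\frac1n\sum_{i,t}\theta_t\phi_i^*(-\alpha_i^{(t)})-r^*(u)\le D(\bar\alpha).
$$
Thus $P(\bar w)-D(\bar\alpha)\le\overline P-\underline P$. Next, the inequality $\hat P\ge\sum_t\theta_t\ell_t+r$ gives
$$
\hat P(w)\ge\underline P+\mathcal B_{c,u}(w),\qquad\text{where }\|u\|\le G.\tag{4}
$$
Finally, at any time after pass $t$ we have $\hat P\ge\ell_t+\tilde r$, and therefore
$$
\hat P(w)\ge\overline P+a_t^\top(w-x_t),\qquad\text{where }\|a_t\|\le2G.\tag{5}
$$

The choice of $\Delta$ implies $r(w)\ge2G\|w\|-\Delta$. After the first pass, therefore, $\overline P=f(0)$ and $\hat P(w)\ge f(0)+G\|w\|-\Delta$. At that time,
$$
\overline P-\underline P\le\Delta,\qquad Q\subseteq\{w:\|w\|\le\Delta/G\}.\tag{6}
$$
It follows by induction that every epoch starts with $\overline P-\underline P\le\delta$.

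The first lemma shows that $Q$ is thin outside $S$. Let $\chi(t)=\min\{|t|,t^2\}$.

**Lemma 1.** *At the start of an epoch, $|S|\le M$, and every $w\in Q$ satisfies*
$$
\sum_{j\notin S}\chi\Big(\frac{w_j-c_j}h\Big)\le2M.
$$

*Proof.* By separability, $\mathcal B_{c,u}(w)=\sum_j\mathcal B_j(w_j)$, where each $\mathcal B_j$ is convex, nonnegative and zero at $c_j$.

If $|S|\ge M$, move $M$ of these coordinates by $h$ in their cheaper direction. The resulting point has $\mathcal B_{c,u}\le\delta$, so $m(\delta)\ge M$. This contradicts the choice of $M$.

Let $w\in Q$. By (4), $\mathcal B_{c,u}(w)\le\delta$. The terms with $|w_j-c_j|\le h$ therefore sum to at most $m(\delta)\le M$. If $j\notin S$ and $|w_j-c_j|>h$, convexity gives
$$
\mathcal B_j(w_j)\ge\frac{|w_j-c_j|}h\cdot\frac\delta M.
$$
So these terms also sum to at most $M$. ∎

We measure progress by the potential
$$
V(Q;S,\eta)=\log\frac{\operatorname{vol}\big(Q_S+[-\eta,\eta]^S\big)}{(2\eta)^{|S|}},
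$$
with $V=0$ when $S$ is empty. It is nonnegative and nondecreasing in $Q$. It is also nondecreasing in $S$, since each fiber over the smaller set of coordinates contains a cube of side $2\eta$.

The main step is to show that a failed epoch reduces this potential.

**Lemma 2.** *Let $Q$ and $Q'$ be the sets at the start and end of a failed epoch. Then*
$$
V(Q';S,\eta)\le V(Q;S,\eta)+4610M-T/8.
$$

*Proof.* We omit $S$ and $\eta$ from the notation, and let $t$ range over the passes of the epoch. We bound
$$
W=\int\rho(x)\exp\Big(-\sum_tH_t(x)\Big)\,dx
$$
from above and below.

*Upper bound.* The density $\rho$ is log-concave and each $H_t$ is convex, so $\pi$ is always log-concave. On the half-space $a_t^\top(x-x_t)\ge0$, which contains the mean, we have $H_t\ge1$. By Grünbaum's inequality, each update multiplies the total mass by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$. Hence
$$
\log W\le-T/4.\tag{7}
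$$

*Mass near one point.* Let $c'$ minimize the model at the end of the epoch, and put $Y=\frac12(Q'+c')\subseteq Q$. The final gap exceeds $\delta/2$, so by convexity the final model is at most $\overline P-\delta/4$ on $Y$. By (5), every $y\in Y$ satisfies $a_t^\top(y-x_t)\le-\delta/4$. Consequently,
$$
H_t(y+z)\le\frac4\delta\,[a_t^\top z]_+\qquad\text{for all }z.
$$

Let $Z$ have independent coordinates, uniform on $[-\eta,\eta]$ for $j\in S$, and with density $\frac1{2\eta}e^{-|z_j|/\eta}$ otherwise. Then $Z$ is symmetric, with covariance at most $2\eta^2I$. Thus
$$
\mathbb E\,H_t(y+Z)\le\frac4\delta\cdot\frac12\cdot\sqrt2\,\eta\cdot2G=\frac{\sqrt2}{12}\le\frac18.
$$

Let $\rho_y$ be the density of $y+Z$. Its support is the cylinder $\mathcal C_y=\{x:\|x_S-y_S\|_\infty\le\eta\}$, which lies in the support of $\rho$. A standard Laplace variable $Z_0$ satisfies
$$
\mathbb E|v+Z_0|-\mathbb E|Z_0|=|v|+e^{-|v|}-1\le\chi(v).
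$$
Using Lemma 1 and $\chi(48v)\le48^2\chi(v)$, we obtain
$$
\mathbb E\log\frac{\rho_y(y+Z)}{\rho(y+Z)}\le V(Q)+\sum_{j\notin S}\chi\Big(\frac{y_j-c_j}\eta\Big)\le V(Q)+4608M.
$$
Jensen's inequality under $\rho_y$ now gives
$$
\log\int_{\mathcal C_y}\rho\,e^{-\sum_tH_t}\ \ge\ -V(Q)-4608M-T/8.\tag{8}
$$

*Counting points.* Choose a maximal subset $Y_0\subseteq Y$ whose projections on $S$ are pairwise more than $2\eta$ apart in $\ell_\infty$. If $S$ is empty, take a single point. The cylinders $\mathcal C_y$, $y\in Y_0$, are disjoint.

By maximality, the cubes of half-side $3\eta$ around these projections cover $Y_S+[-\eta,\eta]^S$. So $\log|Y_0|\ge V(Y)-|S|\log3$. Moreover, $Y_S+[-\eta,\eta]^S$ contains a translate of $\frac12(Q'_S+[-\eta,\eta]^S)$, so $V(Y)\ge V(Q')-|S|\log2$. Together these give $\log|Y_0|\ge V(Q')-2M$.

Adding the masses in (8) over $Y_0$ yields
$$
\log W\ge V(Q')-V(Q)-4610M-T/8.
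$$
Comparison with (7) proves the lemma. ∎

The set $S$ may change completely between epochs. The next lemma shows that this undoes only $O(M)$ of the progress.

**Lemma 3.** *Let $(S,\eta,M)$ and $(S',\eta',M')$ belong to consecutive epochs, and let $Q'$ be the set between them. Then*
$$
V(Q';S',\eta')\le V(Q';S,\eta)+146M'.
$$

*Proof.* We have $\eta'\in\{\eta,\eta/2\}$, and $M\le M'$ by (3). Therefore
$$
V(Q';S',\eta')\le V(Q';S',\eta)+M'\le V(Q';S\cup S',\eta)+M'.
$$
Put $I=S'\setminus S$. A set is contained in the product of its projections, so
$$
V(Q';S\cup S',\eta)\le V(Q';S,\eta)+V(Q';I,\eta).
$$
Apply Lemma 1 to the earlier epoch, with its center $c$. Since $|v|\le1+\chi(v)$, every $w\in Q'$ satisfies $\|w_I-c_I\|_1\le h(|I|+2M)$. Hence $Q'_I+[-\eta,\eta]^I$ lies in an $\ell_1$ ball of radius $\eta\gamma$, where $\gamma=49|I|+96M\le145M'$. The volume of this ball divided by $(2\eta)^{|I|}$ is $\gamma^{|I|}/|I|!\le e^\gamma$. So $V(Q';I,\eta)\le145M'$. ∎

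### 4.1 Proof of Theorem 1

Let $M_l=\lfloor m(2^{-l}\Delta)\rfloor+1$, and let $\Phi\ge0$ denote $V(Q;S,\eta)$ at the start of an epoch. By (6), initially $\Phi\le|S|\log49\le4M_0$.

Consider a failed epoch with $\delta=2^{-l}\Delta$. The next epoch uses the same $\delta$, so by Lemmas 2 and 3 the change in $\Phi$ is at most
$$
(4610-5000+146)M_l\le-M_l.
$$
After a successful epoch other than the last, $\Phi$ increases by at most $146M_{l+1}$, by Lemma 3 and $Q'\subseteq Q$.

Each level has at most one successful epoch. Since $\Phi\ge0$, the sum of $M$ over all failed epochs is at most $146\sum_{l<J}M_l$. The procedure therefore stops after at most
$$
1+40000\cdot147\sum_{l<J}M_l\le C\,\Gamma(\epsilon)
$$
passes. At that time, $P(\bar w)-D(\bar\alpha)\le\overline P-\underline P\le\delta\le\epsilon$. ∎

### 4.2 Proof of Theorem 2

We first show that any box on which $r$ is nearly affine supports a hard problem. The construction adapts the classical lower bound for a box (Nemirovski and Yudin, 1983), with the string-guessing argument of Braun et al. (2017) for randomized algorithms.

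**Lemma 4.** *Let $r$ be any convex function, let $u\in\partial r(c)$, and let $v^1,\dots,v^b$ be orthonormal. Suppose that $\mathcal B_{c,u}\le\epsilon$ on the box $c+\sum_i[0,a]v^i$. Let $\Lambda>0$ and an integer $K\ge1$ satisfy $\Lambda a>4\cdot16^K\epsilon$. Then*
$$
\mathcal T_{\|u\|+\Lambda}(\epsilon)\ge bK/3-1.
$$
*If $\mathcal B_{c,u}$ vanishes on the box, each hard instance has a minimizer in the box.*

*Proof.* Draw independent uniform signs $\zeta_{l,i}$ for $1\le l\le K$ and $1\le i\le b$. For $x\in\mathbb R^b$, define
$$
z_{l,i}=\frac12+\sum_{1\le l'<l}4^{-l'}\zeta_{l',i},\qquad A_{l,i}(x)=\frac{16^{-l}}2-4^{-l}\zeta_{l,i}(x_i-z_{l,i}),
$$
and let $F=\max\{0,\max_{l,i}A_{l,i}\}$. This function is convex and $1$-Lipschitz. It vanishes at the point $(z_{K+1,i})_i\in[0,1]^b$, because $\zeta_{l,i}(z_{K+1,i}-z_{l,i})\ge\frac23\,4^{-l}$.

Put $x(w)_i=(w-c)^\top v^i/a$ and
$$
f(w)=-u^\top w+\Lambda a\,F(x(w)).
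$$
Up to an additive constant, $P(w)$ equals $\mathcal B_{c,u}(w)+\Lambda aF(x(w))$. Both terms are nonnegative, and their sum is at most $\epsilon$ at the point of the box constructed above. If $\mathcal B_{c,u}$ vanishes on the box, that point is a minimizer. In any case, an $\epsilon$-sub-optimal $w$ must satisfy
$$
F(x(w))\le\frac{2\epsilon}{\Lambda a}<\frac{16^{-K}}2.\tag{9}
$$

As the subgradient of $F$, the oracle uses the gradient of the lexicographically first maximal piece $A_{l,i}$, or zero if all pieces are negative. Define
$$
\bar A_{l,i}(x)=\frac{16^{-l}}2+4^{-l}|x_i-z_{l,i}|\ \ge\ A_{l,i}(x).
$$
This quantity depends only on the signs $\zeta_{l',i}$ with $l'<l$. It is strictly decreasing in $l$, because $|z_{l+1,i}-z_{l,i}|=4^{-l}$ and $\frac1{32}+\frac14<\frac12$.

At a query $x$, reveal signs by repeating the following step. Among the unrevealed pairs $(l,i)$, choose the one with the largest $\bar A_{l,i}(x)$, breaking ties lexicographically, and reveal its sign. Stop if $A_{l,i}(x)=\bar A_{l,i}(x)$, or if no sign remains.

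By monotonicity in $l$, the chosen pair is always the first unrevealed one for its index $i$. The choice is therefore determined by the signs already revealed, and the new sign is uniform. Each step stops the process with conditional probability at least $1/2$, so a query reveals at most two signs in expectation.

If the process stops by equality, no unrevealed piece can be the first maximal piece, and $F(x)\ge16^{-K}/2$. Under either stopping rule, the revealed signs determine the oracle's answer.

Treat the output as one more query. By (9), success requires that all $bK$ signs have been revealed. For an algorithm with $T$ passes, Markov's inequality bounds the probability of this by $2(T+1)/(bK)$. A success probability of $2/3$ thus forces $T\ge bK/3-1$. ∎

It remains to construct the box. A large $m(\delta)$ gives flatness up to $\delta$ over a distance $\delta/G$. We turn this into flatness up to $\epsilon$ over a distance of order $\sqrt{\delta\epsilon}/G$.

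**Lemma 5.** *Suppose $\delta\ge\epsilon$ and $m(\delta)\ge32$. There exist $c'$ and $u'\in\partial r(c')$ with $\|u'\|\le2G$, and $b\ge m(\delta)/16$ orthonormal vectors $v^i$, such that $\mathcal B_{c',u'}\le\epsilon$ on $c'+\sum_i[0,a]v^i$, where $a=\sqrt{\delta\epsilon}/(4G)$.*

*Proof.* Let $h=\delta/G$. Choose $(c,u,w)$ in Definition 1 whose sum $\mu$ is at least $m(\delta)/2\ge16$. Clip each coordinate of $v=w-c$ to $[-h,h]$. With $\mathcal B_j$ as in Lemma 1, put
$$
\omega_j=v_j^2/h^2,\qquad\beta_j=\mathcal B_j(c_j+v_j).
$$
Then $\sum_j\omega_j=\mu$ and $\sum_j\beta_j\le\delta$.

Keep only the coordinates with $\omega_j>0$ and $\beta_j\le2\delta\omega_j/\mu$. Their weights $\omega_j$ sum to at least $\mu/2$. Group them greedily into disjoint blocks $I_1,\dots,I_b$ of weight in $[1,2)$, leaving weight less than $1$ unused. Then $b\ge(\mu/2-1)/2\ge\mu/8$, and $\|v_{I_i}\|\ge h$ for each block.

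For each kept $j$ and $t\in[0,\frac12]$, choose $u_j(t)\in\partial r_j(c_j+tv_j)$, with $u_j(0)=u_j$. This is possible because for $t>0$ the point is interior to the domain of $r_j$. The number $\gamma_j(t)=(u_j(t)-u_j)v_j$ is a subgradient of the convex function $t\mapsto\mathcal B_j(c_j+tv_j)$. It is therefore nondecreasing in $t$ and lies in $[0,2\beta_j]$. In particular,
$$
|u_j(t)-u_j|\le\frac{2\beta_j}{|v_j|}\le\frac{4G\sqrt{\omega_j}}\mu.\tag{10}
$$

Let $\nu=\lceil\sqrt{\delta/\epsilon}\,\rceil$, and split $[0,\frac12]$ into $\nu$ intervals of length $\tau=1/(2\nu)$. For each block $I_i$, there is one such interval $[t_i,t_i+\tau]$ on which $\sum_{j\in I_i}\gamma_j$ increases by at most $\frac2\nu\sum_{j\in I_i}\beta_j$.

Set $c'_j=c_j+t_iv_j$ and $u'_j=u_j(t_i)$ for $j\in I_i$, and leave the other coordinates of $c$ and $u$ unchanged. Then $u'\in\partial r(c')$, and (10) gives $\|u'-u\|\le4G/\sqrt\mu\le G$. For $\tau_1,\dots,\tau_b\in[0,\tau]$, convexity and separability give
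$$
\mathcal B_{c',u'}\Big(c'+\sum_i\tau_iv_{I_i}\Big)\le\tau\sum_i\sum_{j\in I_i}\big(\gamma_j(t_i+\tau)-\gamma_j(t_i)\big)\le\frac\delta{\nu^2}\le\epsilon.
$$
Take $v^i=v_{I_i}/\|v_{I_i}\|$. Each side of this box has length at least $\tau h\ge\sqrt{\delta\epsilon}/(4G)$. ∎

*Proof of Theorem 2.* Put $\delta'=2^{32}\delta$. By (3), $m(\delta')\ge2^{-64}m(\delta)$, which is at least $96$ when $C$ is large enough. Apply Lemma 5 at $\delta'$, and then Lemma 4 with
$$
\Lambda=G,\qquad K=\Big\lfloor\frac1{32}\log_2\frac{\delta'}\epsilon\Big\rfloor\ge1.
$$
The condition of Lemma 4 holds because
$$
\Lambda a=\frac\epsilon4\sqrt{\delta'/\epsilon}\ \ge\ \frac\epsilon4\,16^{4K}\ >\ 4\cdot16^K\epsilon.
$$
The hard losses are $3G$-Lipschitz, and $b\ge m(\delta')/16\ge6$. Hence
$$
\mathcal T_{3G}(\epsilon)\ge\frac{bK}6\ge\frac1C\,m(\delta)\log\frac{2\delta}\epsilon.\qquad∎
$$
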